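# A Sharp Antenna Threshold for Semi-Online Cooperative MIMO Precoding in Smooth Random Environments

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider cooperative multiple-input multiple-output (MIMO) precoding for $K$ users by access points (APs) with $M$ antennas each. Every AP has timely local channel state information (CSI), and all other information arrives $\tau$ slots late. The existing dynamic regret bound for this setting is linear in time when the channel keeps changing. We model each AP's channel as an unknown, smooth, nondegenerate Gaussian random function of an unobserved $D$-dimensional state in a compact set, with independent functions at different APs. This includes Clarke's fading model. If $2KM>D$ and there are enough APs, then almost surely the effective channel of any smooth centralized precoder is reproduced exactly by smooth functions of local CSI. Given a power margin, a kernel algorithm that feeds back one $K\times K$ matrix per slot attains $\mathcal O(\tau+E_T)$ dynamic regret for every state sequence, where $E_T$ is the accumulated squared CSI and modeling error. With no such errors and states independent of the environment, its regret is sublinear in probability without spare APs or a margin. Conversely, if $2KM\le D$ and $M\le K-2$, there is a state process for which, with positive probability, every algorithm has linear regret against zero forcing. In three-dimensional Clarke fading the threshold is two antennas per AP, and for $K\ge3$ we prove that one antenna fails almost surely, however many APs cooperate.**

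***Index Terms*—Semi-online optimization, cooperative precoding, backhaul delay, dynamic regret, Gaussian random field, superposition.**

## I. Introduction

Cooperating access points (APs) can remove inter-user interference that none of them could remove alone. The precoder that does so depends on the global channel state information (CSI), which is outdated by the time it has crossed the backhaul. Each AP does know its own current channel, and the question is how much this knowledge is worth.

Wang, Dong, Liang, Boudreau, and Abou-Zeid [1] formulated this question as a *semi-online* problem. The APs combine timely local CSI with delayed feedback from a central controller (CC), and they are compared with an ideal precoder that has timely global CSI. The dynamic regret bound in [1] is $\mathcal O(\max\{\tau\Pi_T,\Delta_T\})$, where $\tau$ is the delay, $\Pi_T$ is the path-length of the ideal precoder, and $\Delta_T$ is the accumulated gradient error. This bound is sublinear only if the system settles down. It leaves open whether local and delayed information can replace timely global CSI while the users keep moving.

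We answer this question for channels whose variations have a common physical cause, such as the motion of the users and of some scatterers. We describe this cause by a state with $D$ real coordinates. An AP with $M$ antennas and $K$ users observes $2KM$ real numbers per slot, and we show that the outcome depends on which number is larger.

There are three difficulties. First, the map from states to channels is unknown, and the state is never observed. Second, even when $2KM>D$, different states can produce identical local CSI. Third, no AP has to identify the state, since only the sum of the APs' signals matters. A converse must therefore exclude every additive way of forming the desired signal.

Our results hold for smooth Gaussian environments satisfying Assumption 1 below, and are as follows:

- **Exact cooperation from local CSI.** If $2KM>D$ and there are enough APs ($D+2K$ always suffice), then almost surely smooth local precoders reproduce the effective channel of any smooth centralized precoder at every state (Theorem 1). They need a power margin, which vanishes as identically distributed APs are added. No margin is needed for larger $M$.
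- **Bounded dynamic regret.** Under these conditions, a kernel algorithm with $K\times K$ feedback has regret $\mathcal O(\tau+E_T)$ for every state sequence, where $E_T$ is the accumulated squared CSI and modeling error (Theorem 2). The path-length does not appear. If $E_T=0$ and the states are independent of the environment, the regret is sublinear in probability without spare APs or a margin (Theorem 3).
- **Per-user learning.** When only the users move and the CC forwards the delayed global CSI, the bound of Theorem 2 extends to Lipschitz precoders, and only a single-user channel map has to be learned (Theorem 4).
- **A matching converse.** If $2KM\le D$ and $M\le K-2$, then for a suitable state process and with positive probability, every algorithm has linear regret against zero forcing (ZF) (Theorem 5). For single-antenna APs in three-dimensional Clarke fading with $K\ge3$, this holds almost surely, even if one user moves in an arbitrarily small ball and the others stand still (Theorem 6).

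The constants in our bounds depend on the environment and may be large, and we do not estimate them. Channel variations that the state does not explain, such as the fresh innovations of a Gauss–Markov model, count toward $E_T$.

*Organization:* Section II reviews related work, and Section III gives the model. Sections IV and V present the algorithms and their analysis. Section VI proves the lower bounds, and Section VII concludes.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. Complex spaces are treated as real spaces with inner product $\Re\operatorname{tr}\{\mathbf A^H\mathbf B\}$. The projection onto a closed convex set $\mathcal C$ is $\mathcal P_{\mathcal C}$, and $\mathbf e_i$ is a standard basis vector. "Smooth" means infinitely differentiable, and $C_0^\infty$ denotes the smooth functions of compact support.

## II. Related Work

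### A. Precoding with Local and Delayed CSI

We take the information structure, the loss, and the idea of feeding back a parsed $K\times K$ residual from [1]. Miretti and Stańczak [2] derived the optimal team MMSE precoder given timely local CSI and one delayed global sample, for known statistics and independent links. This extends the team approach of [3]. These works do not show that the loss due to delay can vanish under persistent motion. The idea that better informed transmitters can compensate for the others appears in [4].

### B. Channel Mapping

Channel charting [5] and remote CSI inference [6] exploit the dependence of the channel on position. The closest work is that of Alrabeiah and Alkhateeb [7]. They show that local channels determine remote channels if the map from position to local channel is *assumed* injective, and they learn the resulting map empirically. We do not assume injectivity. We determine how many antennas are needed, handle states at which injectivity fails, and prove regret bounds and converses.

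### C. Other Related Works

Our dimension counts are of Whitney type [8]. Recovery of almost every state from more than $D$ generic measurements is known from probabilistic embedding theorems [9]. As in Kolmogorov's superposition theorem [10], we use many summands of which only a few fail at any point. Superpositions have also been used for over-the-air computation [11], where the inner functions can be designed. Here they are dictated by propagation.

Vitushkin and Henkin [12] showed that linear superpositions with fixed smooth inner functions cannot represent all functions. We need impossibility for a specific target, and we obtain it by prolonging an overdetermined differential system, in the spirit of [13, Sec. 2.3.8]. Lemma 3 combines the standard analysis of gradient descent for quadratic losses [14] with interleaving for delays [15].

## III. System Model and Problem Formulation

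### A. Semi-Online Cooperative Precoding

A total of $C$ synchronized APs with $M$ antennas each serve $K\ge2$ single-antenna users, and $N=CM\ge K$. All APs have the user data. The channel in slot $t$ is $\mathbf H_t=[\mathbf H_t^1,\dots,\mathbf H_t^C]$, with $\mathbf H_t^c\in\mathbb C^{K\times M}$. AP $c$ selects a precoder $\mathbf V_t^c$ in
$$\mathcal V^c=\{\mathbf V^c\in\mathbb C^{M\times K}:\|\mathbf V^c\|_F^2\le P\}.$$
The stacked precoder $\mathbf V_t$ lies in $\mathcal V=\prod_c\mathcal V^c$.

AP $c$ observes an estimate $\hat{\mathbf H}_t^c$ in slot $t$. In a *semi-online algorithm*, $\mathbf V_t^c$ may depend on these estimates up to slot $t$, on the other APs' estimates up to slot $t-\tau$, and on shared randomness. Here $\tau\ge1$ is the round-trip delay.

A *rule* is a measurable map $\mathbf W:\mathbb C^{K\times N}\to\mathcal V$ that is continuous on the set of rank-$K$ matrices. We call it *smooth* or *Lipschitz* if it is smooth or locally Lipschitz on that set. It is a *ZF rule* if $\mathbf H\mathbf W(\mathbf H)=\gamma(\mathbf H)\mathbf I$ with $\gamma(\mathbf H)>0$ on that set. For example, the full-power ZF precoder used in [1] is a Lipschitz ZF rule.

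The precoding deviation and the dynamic regret are
$$f_t(\mathbf V)=\|\mathbf H_t\mathbf V-\mathbf H_t\mathbf W(\mathbf H_t)\|_F^2,\qquad \mathrm{RE}_T=\sum_{t=1}^Tf_t(\mathbf V_t).\tag{1}$$
Unlike [1], we do not use strong convexity of $f_t$, which fails when $N>K$.

### B. Environment Model

The *state* is $\mathbf s=(\mathbf p_0,\mathbf p_1,\dots,\mathbf p_K)$. The vector $\mathbf p_k\in\mathbb R^d$, with $d\ge1$, is the position of user $k$. The vector $\mathbf p_0\in\mathbb R^{d_0}$, with $d_0\ge0$, collects shared parameters such as the positions of moving scatterers. The state dimension is $D=d_0+dK$. States lie in a compact set $\mathcal S$ with nonempty interior, on which the $K$ positions are distinct.

The *environment* consists of maps $\mathbf g^c:\mathbb R^{d_0+d}\to\mathbb C^{1\times M}$, one per AP. Define
$$\mathbf F^c(\mathbf s)=\begin{bmatrix}\mathbf g^c(\mathbf p_0,\mathbf p_1)\\ \vdots\\ \mathbf g^c(\mathbf p_0,\mathbf p_K)\end{bmatrix},\qquad \mathbf F=[\mathbf F^1,\dots,\mathbf F^C].\tag{2}$$

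**Assumption 1.** The maps $\mathbf g^1,\dots,\mathbf g^C$ are independent Gaussian random fields with smooth sample paths. For each $c$ and any finite set of distinct points, the real and imaginary parts of the values and first partial derivatives of $\mathbf g^c$ at those points have a nonsingular covariance matrix.

This assumption is in force throughout. It allows line-of-sight components, path loss, and correlation within an AP.

Our main example is *Clarke's model* [16], with $d_0=0$ and $d\in\{2,3\}$. The real and imaginary parts of all antennas' fields are independent, centered, and stationary, with spectral measure uniform on the sphere $\|\boldsymbol\xi\|=k_0$. At each fixed state this is ordinary Rayleigh fading, independent across antennas. Appendix A verifies Assumption 1 for it.

The environment is drawn once. Neither it nor the states $\mathbf s_t$ are revealed to our algorithms. We define the errors
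$$\epsilon_t=\|\mathbf H_t-\mathbf F(\mathbf s_t)\|_F+\|\hat{\mathbf H}_t-\mathbf H_t\|_F,\qquad E_T=\sum_{t=1}^T\epsilon_t^2,\tag{3}$$
and call the model *exact* if all $\epsilon_t$ vanish. As in [1], the algorithms are given a channel power bound $B$. It bounds $\|\mathbf H_t\|_F^2$, $\|\hat{\mathbf H}_t\|_F^2$, and $\|\mathbf F(\mathbf s)\|_F^2$ on $\mathcal S$.

## IV. Kernel Precoding with Information Parsing

### A. Algorithm

Each AP learns a *function* from its local CSI to its precoder. We use the Matérn kernel $\omega(\mathbf X,\mathbf Y)=(1+\varrho)e^{-\varrho}$, where $\varrho=\|\mathbf X-\mathbf Y\|_F$. Its reproducing kernel Hilbert space is a Sobolev space and contains $C_0^\infty$ [17, Ch. 10]. For vector-valued functions, $\|\cdot\|_\omega^2$ is summed over the real components. Since $\omega(\mathbf X,\mathbf X)=1$ and $2-2\omega\le\varrho^2$, we have
$$\|\phi(\mathbf X)\|_F\le\|\phi\|_\omega,\qquad\|\phi(\mathbf X)-\phi(\mathbf Y)\|_F\le\|\phi\|_\omega\|\mathbf X-\mathbf Y\|_F.\tag{4}$$

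**Algorithm 1** (Kernel precoding with information parsing). Set $\phi_t^c=0$ for $t\le\tau$. For each slot $t$:

1. AP $c$ computes $\mathbf U_t^c=\phi_t^c(\hat{\mathbf H}_t^c)$, transmits with $\mathbf V_t^c=\mathcal P_{\mathcal V^c}\{\mathbf U_t^c\}$, and sends $\hat{\mathbf H}_t^c$ and $\mathbf U_t^c$ to the CC.
2. The CC broadcasts $\mathbf G_t=\sum_c\hat{\mathbf H}_t^c\mathbf U_t^c-\hat{\mathbf H}_t\mathbf W(\hat{\mathbf H}_t)\in\mathbb C^{K\times K}$.
3. On receiving $\mathbf G_t$ in slot $t+\tau$, AP $c$ sets
$$\phi_{t+\tau}^c=\phi_t^c-\frac{\omega(\cdot,\hat{\mathbf H}_t^c)}{2B}\Big[(\hat{\mathbf H}_t^c)^H\mathbf G_t+B(\mathbf U_t^c-\mathbf V_t^c)\Big].\tag{5}$$

The algorithm does not use $d$, $d_0$, or the channel statistics. Each update adds one kernel term, so storage grows linearly in time.

### B. Exact Cooperation from Local CSI

We first show that there is an exact solution to be learned. Suppose that $2KM>D$. Then also $2M>d$, so $\kappa=\min\{2M-d,\,2KM-D\}\ge1$. Define
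$$b=\begin{cases}0,&2M>2d+d_0,\\ \lfloor D/\kappa\rfloor,&\text{otherwise.}\end{cases}\tag{6}$$
The number of APs that we need is
$$C\ge b+\frac{2K+D}{2M},\tag{7}$$
which holds whenever $C\ge D+2K$. Let $\Theta=\{\boldsymbol\theta\in[0,1]^C:\sum_c(1-\theta_c)\le b\}$, and define
$$\lambda=\min_{\mathbf s\in\mathcal S,\,\boldsymbol\theta\in\Theta}\lambda_{\min}\Big(\sum_c\theta_c\mathbf F^c(\mathbf s)\mathbf F^c(\mathbf s)^H\Big),\quad\beta=\max_{c,\,\mathbf s\in\mathcal S}\|\mathbf F^c(\mathbf s)\|^2,\quad\Gamma=1+\frac{b\beta}{\lambda}.\tag{8}$$

AP $c$ *resolves* $\mathbf s\in\mathcal S$ if the derivative of $\mathbf F^c$ at $\mathbf s$ is injective and no other state in $\mathcal S$ has the same image under $\mathbf F^c$. Let $\mathcal Z_c$ be the set of states in $\mathcal S$ that it does not resolve. These sets may be nonempty, but few of them meet at any one state.

**Lemma 1.** Let $2KM>D$.

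(a) Almost surely, no state belongs to more than $b$ of the sets $\mathcal Z_c$. This also holds for $K=1$ and $d_0=0$.

(b) Each fixed state almost surely belongs to none of them.

(c) Under (7), $\lambda>0$ almost surely.

*Proof:* See Appendix B.

**Lemma 2.** The set $\mathcal Z_c$ is compact. For every compact $\mathcal Q\subset\mathcal S\setminus\mathcal Z_c$, there is $\chi\in C_0^\infty$, with values in $[0,1]$ and equal to $1$ on $\mathbf F^c(\mathcal Q)$, that has the following property. For every function $\mathbf Y$ that is smooth near $\mathcal S$, some $\phi\in C_0^\infty$ satisfies
$$\phi(\mathbf F^c(\mathbf s))=\chi(\mathbf F^c(\mathbf s))\,\mathbf Y(\mathbf s),\qquad\forall\mathbf s\in\mathcal S.\tag{9}$$

*Proof:* See Appendix C.

These lemmas suggest a strategy. An AP fades out as it approaches a state that it cannot resolve. The other APs resolve that state, so they know how far it has faded and can supply its missing signal.

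**Theorem 1.** Let $2KM>D$ and let (7) hold. Almost surely, for every smooth rule $\mathbf W$ there are functions $\phi_\star^c\in C_0^\infty$ such that, for all $\mathbf s\in\mathcal S$,
$$\sum_{c=1}^C\mathbf F^c(\mathbf s)\,\phi_\star^c(\mathbf F^c(\mathbf s))=\mathbf F(\mathbf s)\mathbf W(\mathbf F(\mathbf s))\tag{10}$$
and $\|\phi_\star^c(\mathbf F^c(\mathbf s))\|_F\le\Gamma\max_l\|\mathbf W^l(\mathbf F(\mathbf s))\|_F$.

*Proof:* There is $r>0$ such that no state is within distance $r$ of $b+1$ of the compact sets $\mathcal Z_c$. Otherwise, a limit of such states as $r\to0$ would contradict Lemma 1(a).

Apply Lemma 2 to $\mathcal Q_c=\{\mathbf s\in\mathcal S:\operatorname{dist}(\mathbf s,\mathcal Z_c)\ge r\}$ to obtain $\chi_c$, and put $\theta_c(\mathbf s)=\chi_c(\mathbf F^c(\mathbf s))$. At most $b$ of these numbers differ from $1$, so $\boldsymbol\theta(\mathbf s)\in\Theta$ on $\mathcal S$. Define
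$$\boldsymbol\Lambda^c(\mathbf H,\boldsymbol\theta)=\mathbf W^c(\mathbf H)+(\mathbf H^c)^H\Big(\sum_l\theta_l\mathbf H^l(\mathbf H^l)^H\Big)^{-1}\sum_l(1-\theta_l)\mathbf H^l\mathbf W^l(\mathbf H).\tag{11}$$
For $\mathbf H\in\mathbf F(\mathcal S)$ and $\boldsymbol\theta\in\Theta$, the inverse exists by Lemma 1(c). Direct substitution and (8) give
$$\sum_c\theta_c\mathbf H^c\boldsymbol\Lambda^c(\mathbf H,\boldsymbol\theta)=\mathbf H\mathbf W(\mathbf H),\qquad\|\boldsymbol\Lambda^c(\mathbf H,\boldsymbol\theta)\|_F\le\Gamma\max_l\|\mathbf W^l(\mathbf H)\|_F.\tag{12}$$

The function $\mathbf Y(\mathbf s)=\boldsymbol\Lambda^c(\mathbf F(\mathbf s),\boldsymbol\theta(\mathbf s))$ is smooth near $\mathcal S$. Let $\phi_\star^c$ be the function that (9) associates with it. Both claims follow from (12). ■

The local precoders are therefore feasible under the *margin condition*
$$\|\mathbf W^c(\mathbf F(\mathbf s))\|_F\le\sqrt P/\Gamma,\qquad\forall c,\ \forall\mathbf s\in\mathcal S.\tag{13}$$

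**Remark 1.** If $b=0$, then $\Gamma=1$ and every rule satisfies (13). In general, any rule satisfies it after scaling by $1/\Gamma$. For identically distributed APs and fixed $K$, $M$, and $\mathcal S$, we have $\Gamma=1+\mathcal O(\log C/C)$ almost surely. Indeed, Gaussian tail bounds give $\beta=\mathcal O(\log C)$, and the uniform law of large numbers on $\mathcal S$ gives $\lambda\ge c_0C-b\beta$ for some $c_0>0$ and all large $C$.

### C. Performance Analysis

**Lemma 3.** Let $\mathcal X_0\ni0$ be a closed convex subset of a real Hilbert space. Let $\ell_t(x)=\operatorname{dist}^2(A_tx,\mathcal C_t)$, where $A_t$ is linear with $\|A_t\|^2\le a$ and $\mathcal C_t$ is nonempty, closed, and convex. Set $x_t=0$ for $t\le\tau$, and
$$x_{t+\tau}=\mathcal P_{\mathcal X_0}\big\{x_t-a^{-1}A_t^*(A_tx_t-\mathcal P_{\mathcal C_t}\{A_tx_t\})\big\}.\tag{14}$$
Then, for every $x\in\mathcal X_0$,
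$$\sum_{t=1}^T\ell_t(x_t)\le2a\tau\|x\|^2+4\sum_{t=1}^T\ell_t(x).\tag{15}$$

*Proof:* Let $r=A_tx_t-\mathcal P_{\mathcal C_t}\{A_tx_t\}$ and $r'=A_tx-\mathcal P_{\mathcal C_t}\{A_tx\}$. The optimality condition for the projection gives $\langle r,A_t(x_t-x)\rangle\ge\|r\|^2-\|r\|\|r'\|$. Hence
$$\|x_{t+\tau}-x\|^2-\|x_t-x\|^2\le\frac{2\|r\|\|r'\|-\|r\|^2}{a}\le\frac{4\ell_t(x)-\ell_t(x_t)}{2a}.$$
Summing along each of the $\tau$ residue classes of $t$ gives (15). ■

**Theorem 2.** Let $2KM>D$ and let (7) hold. Almost surely, for every smooth rule satisfying (13), Algorithm 1 achieves
$$\mathrm{RE}_T\le16B\|\phi_\star\|_\omega^2\,\tau+c_1E_T\tag{16}$$
for all $T$, all $\tau$, and all sequences of states and errors, including adaptively chosen ones. Here $\phi_\star$ is given by Theorem 1, and $c_1$ depends only on the environment, $\mathcal S$, $\mathbf W$, $B$, and $P$.

*Proof:* For $\phi=(\phi^1,\dots,\phi^C)$, let
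$$A_t\phi=\Big(\sum_c\hat{\mathbf H}_t^c\phi^c(\hat{\mathbf H}_t^c),\ \big(\sqrt B\,\phi^c(\hat{\mathbf H}_t^c)\big)_{c=1}^C\Big),\qquad\mathcal C_t=\{\hat{\mathbf H}_t\mathbf W(\hat{\mathbf H}_t)\}\times\sqrt B\,\mathcal V.$$
By (4), $\|A_t\|^2\le2B$. The update (5) is (14) with $a=2B$ and $\mathcal X_0$ the whole space. Moreover, $\ell_t(\phi_t)=\|\mathbf G_t\|_F^2+B\|\mathbf U_t-\mathbf V_t\|_F^2$.

The rule is bounded, and it is locally Lipschitz near the compact set $\mathbf F(\mathcal S)$ of rank-$K$ matrices. Thus there is $L_W$ such that
$$\|\mathbf W(\mathbf H)-\mathbf W(\mathbf F(\mathbf s))\|_F\le L_W\|\mathbf H-\mathbf F(\mathbf s)\|_F,\qquad\forall\mathbf H,\ \forall\mathbf s\in\mathcal S.\tag{17}$$
The same inequality holds for $\mathbf H\mapsto\mathbf H\mathbf W(\mathbf H)$ with the constant $L=\sqrt{CP}+\sqrt BL_W$. Both $\mathbf H_t$ and $\hat{\mathbf H}_t$ are within $\epsilon_t$ of $\mathbf F(\mathbf s_t)$, so
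$$\begin{aligned}\sqrt{f_t(\mathbf V_t)}&\le\|\mathbf G_t\|_F+\sqrt B\|\mathbf U_t-\mathbf V_t\|_F+(\sqrt{CP}+2L)\epsilon_t\\&\le\sqrt{2\ell_t(\phi_t)}+3L\epsilon_t.\end{aligned}\tag{18}$$

At the input $\mathbf F(\mathbf s_t)$, the function $\phi_\star$ is feasible by (13) and has zero residual by (10). By (4), it follows that
$$\ell_t(\phi_\star)\le\big(\sqrt B\|\phi_\star\|_\omega+2L\big)^2\epsilon_t^2+B\|\phi_\star\|_\omega^2\epsilon_t^2.$$
Squaring (18) gives $f_t(\mathbf V_t)\le4\ell_t(\phi_t)+18L^2\epsilon_t^2$. Applying (15) with $x=\phi_\star$ proves (16). ■

In the exact model, the total regret over an infinite horizon is thus $\mathcal O(\tau)$, even if the state jumps arbitrarily in every slot.

**Remark 2.** For a ZF rule and noise power $\sigma^2$, each user's signal-to-interference-plus-noise ratio satisfies
$$1+\mathrm{SINR}\ge\frac{1+\gamma^2/\sigma^2}{2(1+f_t/\sigma^2)^2}.$$
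By concavity, its average rate is at most $1+2\log_2(1+\mathrm{RE}_T/(T\sigma^2))$ bits below the ideal rate. If the errors have mean square $\mathcal O(\sigma^2)$, Theorem 2 gives a long-run gap that is bounded uniformly in $\sigma$ and $\tau$.

Spare APs and the margin protect against sequences that dwell near the sets $\mathcal Z_c$. If the states do not depend on the environment, neither is needed for sublinear regret.

**Theorem 3.** Let $2KM>D$, with any $C$ such that $N\ge K$, any rule, and any fixed $\tau$. In the exact model, if the state sequence is independent of the environment, Algorithm 1 achieves $\mathrm{RE}_T/T\to0$ in probability.

*Proof:* Let $\mathcal Z$ be the union of the sets $\mathcal Z_c$ and the set of states in $\mathcal S$ at which $\mathbf F$ has rank below $K$. It is compact. It almost surely misses any fixed state, by Lemma 1(b) and Assumption 1.

The functions $\mathbf s\mapsto\Pr\{\operatorname{dist}(\mathbf s,\mathcal Z)\le r\}$ are upper semicontinuous and decrease to zero as $r\downarrow0$. By Dini's theorem, their suprema $\pi_r$ over $\mathcal S$ tend to zero.

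Fix $r,\delta>0$ and let $\mathcal Q=\{\mathbf s\in\mathcal S:\operatorname{dist}(\mathbf s,\mathcal Z)\ge r\}$. By extension and mollification, there is a smooth $\mathbf Y:\mathbb R^D\to\mathcal V$ within $\delta$ of $\mathbf W\circ\mathbf F$ on $\mathcal Q$. Lemma 2, applied to each block $\mathbf Y^c$, gives a comparator $\phi$ that is feasible on all of $\mathcal S$. It satisfies $\ell_t(\phi)\le B\delta^2$ if $\mathbf s_t\in\mathcal Q$, and $\ell_t(\phi)\le4BCP$ otherwise.

In the exact model $f_t(\mathbf V_t)\le2\ell_t(\phi_t)$, so (15) gives
$$\mathrm{RE}_T\le8B\big(\tau\|\phi\|_\omega^2+\delta^2T+4CP\,n_T\big),$$
where $n_T$ counts the slots with $\mathbf s_t\notin\mathcal Q$. Independence gives $\mathbb E\{n_T\}\le\pi_rT$. Apply Markov's inequality, let $T\to\infty$, and then let $r,\delta\to0$. ■

## V. Per-User Learning for Lipschitz Rules

Algorithm 1 learns over a state space whose dimension grows with $K$, so $\|\phi_\star\|_\omega$ may grow very quickly with $K$. When $d_0=0$, we can instead learn a single-user map, provided that the CC forwards the delayed global CSI. The observation behind this is that a confidence $\chi$ and a confidence-weighted prediction $\psi$ satisfy convex constraints, even though the prediction $\psi/\chi$ itself can be discontinuous.

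Let $\Omega$ be the compact set of all positions that occur in $\mathcal S$. Put $\mathbf g=[\mathbf g^1,\dots,\mathbf g^C]$ and $b_1=\lfloor d/(2M-d)\rfloor$, so that $Kb_1\le b$. The first two paragraphs of the proof of Theorem 1 apply to one user in $\Omega$. Together with (9) for $\mathbf Y=\mathbf g$, they give functions $x_\star=(\chi_c^\star,\psi_c^\star)_{c=1}^C$ in $C_0^\infty$ such that
$$\big(\chi_c^\star(\mathbf g^c(\mathbf p)),\psi_c^\star(\mathbf g^c(\mathbf p))\big)_{c=1}^C\in\mathcal C(\mathbf g(\mathbf p)),\qquad\forall\mathbf p\in\Omega,\tag{19}$$
where
$$\mathcal C(\mathbf h)=\Big\{(z_c,z_c\mathbf h)_{c=1}^C:\ \mathbf z\in[0,1]^C,\ \sum_c(1-z_c)\le b_1\Big\}.$$
The norm $R_0=\|x_\star\|_\omega$ depends only on $\mathbf g$ and $\Omega$.

Write $\mathbf h_k$ and $\mathbf h_k^c$ for the $k$th rows of $\mathbf H$ and $\mathbf H^c$. Let $\bar{\boldsymbol\Lambda}^c=\mathcal P_{\mathcal V^c}\{\boldsymbol\Lambda^c\}$, with value zero where the inverse in (11) does not exist.

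**Algorithm 2** (Per-user learning, with parameter $R$). All APs run the same recursion (14) on the delayed global CSI. They use $a=K$, the ball $\mathcal X_0$ of radius $R$, and
$$A_tx=\big(\chi_c(\hat{\mathbf h}_{t,k}^c),\psi_c(\hat{\mathbf h}_{t,k}^c)\big)_{c,k},\qquad\mathcal C_t=\prod_k\mathcal C(\hat{\mathbf h}_{t,k}).$$
Given $x_t=(\chi_l,\psi_l)_l$, let $\theta_l(\mathbf H)=\min_k\mathcal P_{[0,1]}\{\chi_l(\mathbf h_k^l)\}$. In slot $t$, AP $c$ proceeds as follows:

1. Compute $\theta_c(\hat{\mathbf H}_t)$, which needs only local CSI. If it is zero, stay silent.
2. Otherwise, form $\tilde{\mathbf H}$ with rows $\psi_c(\hat{\mathbf h}_{t,k}^c)/\chi_c(\hat{\mathbf h}_{t,k}^c)$.
3. Transmit with $\mathbf V_t^c=\theta_c(\hat{\mathbf H}_t)\,\bar{\boldsymbol\Lambda}^c(\tilde{\mathbf H},\boldsymbol\theta(\tilde{\mathbf H}))$.

**Theorem 4.** Let $d_0=0$ and $2M>d$, and let (7) hold. Almost surely, for every Lipschitz rule satisfying (13) and every $R\ge R_0$, Algorithm 2 achieves
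$$\mathrm{RE}_T\le c_2(\tau+E_T)$$
for all $T$, $\tau$, and sequences of states and errors. The constant $c_2$ is bounded by a fixed polynomial in $K$, $C$, $B$, $P$, $R$, $1/\lambda$, and the constant $L_W$ in (17).

*Proof:* By (4), $\|A_t\|^2\le K$. By (4) and (19), $\ell_t(x_\star)\le(R+\sqrt C)^2\epsilon_t^2$. Lemma 3 therefore gives
$$\sum_{t=1}^T\ell_t(x_t)\le2K\tau R^2+4(R+\sqrt C)^2E_T.\tag{20}$$

Fix $t$, and write $\delta^2=\ell_t(x_t)$ and $\mathbf F=\mathbf F(\mathbf s_t)$. Let $(z_{ck},z_{ck}\hat{\mathbf h}_{t,k})_{c,k}$ be the projection of $A_tx_t$ onto $\mathcal C_t$, and put $\vartheta_c=\min_kz_{ck}$. Then $\sum_c(1-\vartheta_c)\le Kb_1\le b$, so $\boldsymbol\vartheta\in\Theta$. Also, $\|\boldsymbol\theta(\hat{\mathbf H}_t)-\boldsymbol\vartheta\|\le\delta$. By (12) and (13), the precoder with blocks $\bar{\mathbf V}^c=\vartheta_c\bar{\boldsymbol\Lambda}^c(\mathbf F,\boldsymbol\vartheta)$ satisfies $\mathbf F\bar{\mathbf V}=\mathbf F\mathbf W(\mathbf F)$.

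We compare $\mathbf V_t$ with $\bar{\mathbf V}$. For all $\mathbf H$ and all $\boldsymbol\theta\in[0,1]^C$,
$$\|\bar{\boldsymbol\Lambda}^c(\mathbf H,\boldsymbol\theta)-\bar{\boldsymbol\Lambda}^c(\mathbf F,\boldsymbol\vartheta)\|_F\le L_\Lambda\big(\|\mathbf H-\mathbf F\|_F+\|\boldsymbol\theta-\boldsymbol\vartheta\|\big),\tag{21}$$
with $L_\Lambda$ polynomial in the listed quantities. To see this, suppose first that the sum in parentheses is at most $\min\{1,\lambda/(6B+6)\}$. Then the inverted matrix in (11) has smallest eigenvalue at least $\lambda/2$, and we apply (17) and the product rule. Otherwise, we bound the left side by $2\sqrt P$.

If $\theta_c(\hat{\mathbf H}_t)>0$, it is at most $\chi_c(\hat{\mathbf h}_{t,k}^c)$ for every $k$. Hence
$$\theta_c(\hat{\mathbf H}_t)\|\tilde{\mathbf H}-\hat{\mathbf H}_t\|_F\le\Big(\sum_k\big\|\psi_c(\hat{\mathbf h}_{t,k}^c)-\chi_c(\hat{\mathbf h}_{t,k}^c)\hat{\mathbf h}_{t,k}\big\|^2\Big)^{1/2}\le(1+\sqrt B)\delta.$$
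By (4), the map $\boldsymbol\theta(\cdot)$ is $R$-Lipschitz. Substituting into (21), we obtain
$$\|\mathbf V_t^c-\bar{\mathbf V}^c\|_F\le\sqrt P\,\delta+L_\Lambda\big[(1+R)(1+\sqrt B)\delta+\delta+\epsilon_t\big].$$
This also holds for a silent AP, since then $\vartheta_c\le\delta$.

Finally, $\sqrt{f_t(\mathbf V_t)}\le\sqrt B\|\mathbf V_t-\bar{\mathbf V}\|_F+2L\epsilon_t$, with $L$ as in the proof of Theorem 2. Squaring, summing, and using (20) completes the proof. ■

## VI. Lower Bounds

Theorems 5 and 6 concern the exact model. They hold for every $\tau\ge1$, even if all APs know the environment. We use i.i.d. states. Given the environment, the past, and the shared randomness, the first column of $\mathbf V_t^c$ is then a function $\mathbf v^c(\mathbf H_t^c)$ with $\|\mathbf v^c\|^2\le P$. For a ZF rule,
$$f_t(\mathbf V_t)\ge\Big\|\sum_c\mathbf H_t^c\mathbf v^c(\mathbf H_t^c)-\gamma(\mathbf H_t)\mathbf e_1\Big\|^2.\tag{22}$$

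### A. Sharpness of the Threshold

**Theorem 5.** Let $2KM\le D$ and $M\le K-2$, and fix any $C$ with $N\ge K$ and any ZF rule. There are a constant $f_0>0$, a distribution $\mu$ on $\mathcal S$, and a set of environments of positive probability with the following property. In each of these environments, if the states are i.i.d. with law $\mu$, every semi-online algorithm has expected regret at least $f_0T$.

*Proof:* We construct a finite team problem with positive loss and then embed it in the environment.

*Step 1: The finite problem.* Choose generic matrices $\mathbf A_j^c\in\mathbb C^{K\times M}$ for $j=1,\dots,K-1$. Let $\bar{\mathbf A}_j^c$ be $\mathbf A_j^c$ without its first row. These matrices have rank $M\le K-2$, and for each $c$ their $K-1$ ranges intersect only in zero. For every index vector $\mathbf j=(j_1,\dots,j_C)$, the matrix $\mathbf A_{\mathbf j}=[\mathbf A_{j_1}^1,\dots,\mathbf A_{j_C}^C]$ has rank $K$.

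With $\mathbf j$ uniform, define
$$2f_0=\min_{\|\mathbf v_j^c\|^2\le P}\ \mathbb E\Big\|\sum_c\mathbf A_{j_c}^c\mathbf v_{j_c}^c-\gamma(\mathbf A_{\mathbf j})\mathbf e_1\Big\|^2.$$
Suppose that this minimum is zero. Varying $j_c$ alone shows that $\bar{\mathbf A}_j^c\mathbf v_j^c$ does not depend on $j$. It is therefore zero, and so is every $\mathbf v_j^c$. This contradicts $\gamma>0$, so $f_0>0$.

*Step 2: The embedding.* Since $K(2M-d)\le d_0$, we can assign to each user $k$ a set of $2M$ coordinates of $(\mathbf p_0,\mathbf p_k)$, with the sets of different users disjoint. This defines a coordinate projection $\mathbf L:\mathbb R^D\to\mathbb C^{K\times M}$ whose $k$th row depends only on $(\mathbf p_0,\mathbf p_k)$.

Choose interior states $\mathbf s_{\mathbf j}$ such that all the points $(\mathbf p_0,\mathbf p_k)$ occurring in them are distinct. Let $\mathbf y$ be the vector of values and first derivatives of the environment at these points. For a suitable value $\mathbf y=\mathbf y_0$, each $\mathbf F^c$ has value $\mathbf A_{j_c}^c$ and derivative $\mathbf L$ at each $\mathbf s_{\mathbf j}$.

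The environment is the sum of its conditional mean given $\mathbf y$ and an independent smooth residual. With probability at least $1/2$, the second derivatives of the residual are bounded by a fixed constant near these points. Intersect this event with $\{\|\mathbf y-\mathbf y_0\|\le\rho^2\}$. By Assumption 1, the intersection has positive probability for every $\rho>0$. On it, the maps
$$\mathbf x\mapsto\rho^{-1}\big(\mathbf F^c(\mathbf s_{\mathbf j}+\rho\mathbf x)-\mathbf A_{j_c}^c\big)\tag{23}$$
differ from $\mathbf L\mathbf x$ by $\mathcal O(\rho)$ on the unit ball, as do their first derivatives.

*Step 3: The loss.* Let $\mu$ be the law of $\mathbf s_{\mathbf j}+\rho\mathbf x$, with $\mathbf j$ uniform and $\mathbf x$ independent and uniform on the unit ball. Append to (23) the coordinates that $\mathbf L$ discards. The resulting map is $\mathcal O(\rho)$-close to the identity in $C^1$. By change of variables, the law of $\mathbf H_t^c$ given $\mathbf j$ is within $\mathcal O(\rho)$ in total variation of the law of $\mathbf A_{j_c}^c+\rho\mathbf L\mathbf x$.

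Consequently, $\mathbb E\{\mathbf v^c(\mathbf H_t^c)\mid\mathbf j\}$ is within $\mathcal O(\rho)$ of a feasible vector that depends only on $j_c$. Also, $\mathbf H_t=\mathbf A_{\mathbf j}+\mathcal O(\rho)$. By Jensen's inequality given $\mathbf j$ and the continuity of $\gamma$, the mean of (22) is at least $2f_0-o(1)$ as $\rho\to0$, uniformly over all strategies. A small enough $\rho$ proves the theorem. ■

The losses are bounded in each environment, so Theorems 3 and 5 give the following characterization.

**Corollary 1.** Consider the exact model with $M\le K-2$, $N\ge K$, a fixed delay, and a fixed ZF rule. Some semi-online algorithm achieves $\mathrm{RE}_T/T\to0$ in probability for every state process independent of the environment if and only if $2KM>D$.

**Remark 3.** Both terms of (16) are needed. Take $M\le K-2$, a ZF rule, and a constant state $\mathbf s$.

For the delay term, consider an algorithm with no prior knowledge of the environment. In the first $\tau$ slots, the vectors $\mathbf H^c\mathbf v^c(\mathbf H^c)$ are independent across APs. The mean of (22) attains its minimum over strategies by weak compactness. If the minimum were zero, the last $K-1$ entries of each of these vectors would be almost surely constant. A fixed nonzero vector almost surely lies outside the range of the corresponding $(K-1)\times M$ matrix, so all $\mathbf v^c$ would vanish, contradicting $\gamma>0$. The expected regret is therefore at least a constant times $\min\{\tau,T\}$. In particular, it is linear without a backhaul.

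For the error term, let $\hat{\mathbf H}_t=\mathbf F(\mathbf s)$ and $\mathbf H_t=\mathbf F(\mathbf s)\pm\epsilon\,\mathbf e_2\mathbf e_n^T$, with the sign and $n$ i.i.d. uniform and $\epsilon$ small. Let $\mathbf v$ be the first column of $\mathbf V_t$. The second entry in (22) has mean square at least $\epsilon^2\|\mathbf v\|^2/N$. The first entry is bounded away from zero when $\|\mathbf v\|$ is small. The expected regret is therefore at least a constant times $E_T$.

### B. Single-Antenna APs Fail Almost Surely

The environments in Theorem 5 may be rare. For the main example, we show that failure is typical. The proof rests on the following rigidity property.

**Lemma 4.** Let $g^1,\dots,g^C:\mathbb R^3\to\mathbb C$ be independent Clarke fields, with $C\ge3$, and fix a point. Almost surely, every sufficiently small ball $\mathcal B$ centered at that point has the following property. If each $u_c$ is a bounded measurable function of $g^c$, and $\sum_cu_c=0$ almost everywhere on $\mathcal B$, then each $u_c$ is constant almost everywhere on $\mathcal B$.

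*Proof:* See Appendix D.

**Theorem 6.** Consider Clarke's model with $d=3$, $M=1$, and $3\le K\le C$, and fix an interior state of $\mathcal S$. Almost surely, for every sufficiently small $\rho>0$ and every ZF rule, there is $f_0>0$ with the following property. If the positions of user 2 are i.i.d. uniform on the ball of radius $\rho$ around $\mathbf p_2$, and the other users stand still, every semi-online algorithm has expected regret at least $f_0T$.

*Proof:* Almost surely, $\mathbf F$ has rank $K$ near the given state, $g^c(\mathbf p_3)\ne0$, and $g^c$ has a nonzero derivative at $\mathbf p_2$. A strategy of AP $c$ is a bounded scalar function $v^c$ of $g^c(\mathbf p)$, where $\mathbf p$ is the position of user 2. The feasible strategies form a closed, bounded, convex subset of $L^2$ on the ball. The mean of (22) therefore attains its minimum $f_0$.

If $f_0=0$, the second and third entries in (22) give
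$$\sum_cg^c(\mathbf p)\,v^c=0,\qquad\sum_cg^c(\mathbf p_3)\,v^c=0$$
for almost every $\mathbf p$. By Lemma 4, every summand is constant. The second identity makes $v^c$ constant. The first then forces $v^c=0$, because $g^c$ is not constant. This contradicts $\gamma>0$. ■

Table I specializes Theorems 2, 4, and 6 to the main example.

**TABLE I.** Almost sure regret in three-dimensional Clarke fading, for the exact model with $K\ge3$ and a Lipschitz ZF rule.

| Antennas per AP | Network size | Power margin | Regret |
|---|---|---|---|
| $M=1$ | any $C\ge K$ | any | linear, for the motion in Theorem 6 |
| $M=2$ | $C\ge17K/4$ | (13) | $\mathcal O(\tau)$, for every motion in $\mathcal S$ |
| $M=3$ | $C\ge11K/6$ | (13) | $\mathcal O(\tau)$, for every motion in $\mathcal S$ |
| $M\ge4$ | $N\ge5K/2$ | none | $\mathcal O(\tau)$, for every motion in $\mathcal S$ |

## VII. Conclusions

In a smooth Gaussian environment, the long-run cost of backhaul delay is governed by the dimension of the state rather than by its speed. When local CSI has more real coordinates than the state, enough APs with a power margin can match smooth centralized precoding with bounded total regret, apart from CSI and modeling errors. Otherwise, APs with at most $K-2$ antennas cannot be guaranteed sublinear regret against ZF. We have not determined the least number of APs needed for bounded regret, the size of the constants, or the typical behavior in the critical case $2KM=D$.

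## Appendix A: Clarke's Model Satisfies Assumption 1

The sample paths are smooth because the spectral measure has compact support. By independence, it suffices to consider one real field. Suppose that a real linear combination of its values and gradients at distinct points $\mathbf q_i$ has zero variance. Then
$$\sum_i(\alpha_i+\mathrm i\,\boldsymbol\beta_i\cdot\boldsymbol\xi)\,e^{\mathrm i\boldsymbol\xi\cdot\mathbf q_i}=0\qquad\text{for }\|\boldsymbol\xi\|=k_0.$$
Discard the terms with $(\alpha_i,\boldsymbol\beta_i)=0$, and suppose that some remain.

Choose orthonormal $\mathbf u,\mathbf v$ such that the numbers $\mathbf u\cdot\mathbf q_i$ are distinct and $\mathbf u\cdot\boldsymbol\beta_i\ne0$ whenever $\boldsymbol\beta_i\ne0$. By analyticity, the identity holds at $\boldsymbol\xi=k_0(\mathbf v\cos\zeta+\mathbf u\sin\zeta)$ for all complex $\zeta$. Put $\zeta=-\mathrm ir$ and let $r\to\infty$.

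The $i$th exponential has modulus $\exp(k_0\,\mathbf u\cdot\mathbf q_i\sinh r)$. Its coefficient is $\mathcal O(e^r)$, and its real part $\alpha_i+k_0\,\mathbf u\cdot\boldsymbol\beta_i\sinh r$ is eventually bounded away from zero. The term with the largest $\mathbf u\cdot\mathbf q_i$ dominates the sum, which is a contradiction. ■

## Appendix B: Proof of Lemma 1

We use Bulinskaya's lemma [18, Prop. 6.11] in the following form. Let a Gaussian field with $C^1$ paths map an open subset of $\mathbb R^n$ to $\mathbb R^{n'}$, where $n'>n$. If its covariance is nonsingular at each point, then almost surely it has no zero. Countably many charts extend this to manifolds.

If $\mathbf s\in\mathcal Z_c$, there is a witness of one of four types:

1. An index $k$ and a point $\mathbf q\ne\mathbf p_k$ with $\mathbf g^c(\mathbf p_0,\mathbf q)=\mathbf g^c(\mathbf p_0,\mathbf p_k)$. This has $d$ real unknowns and $2M$ real equations.
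2. An index $k$ and a unit vector $\mathbf v\in\mathbb R^d$ such that the derivative of $\mathbf g^c$ at $(\mathbf p_0,\mathbf p_k)$ along $(\mathbf 0,\mathbf v)$ vanishes. This has $d-1$ unknowns and $2M$ equations.
3. A state $\mathbf s'$ with distinct positions, $\mathbf p_0'\ne\mathbf p_0$, and $\mathbf F^c(\mathbf s')=\mathbf F^c(\mathbf s)$. This has $D$ unknowns and $2KM$ equations.
4. A unit vector with nonzero $\mathbf p_0$ component in the kernel of the derivative of $\mathbf F^c$ at $\mathbf s$. This has $D-1$ unknowns and $2KM$ equations.

In each case, Assumption 1 makes the equations a nonsingular Gaussian vector, and they outnumber the unknowns by at least $\kappa$. Applying Bulinskaya's lemma with $\mathbf s$ fixed proves (b).

For (a), suppose first that $b=\lfloor D/\kappa\rfloor$. Fix $b+1$ APs, together with a witness type and index for each. There are finitely many such choices. Let $\mathbf s$ range over all states with distinct positions, which adds $D$ unknowns. The joint system is nonsingular because the APs are independent. Its equations outnumber its unknowns by at least $(b+1)\kappa-D>0$, so almost surely it has no solution.

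Suppose next that $2M>2d+d_0$. Types 1 and 2 involve $\mathbf s$ only through $(\mathbf p_0,\mathbf p_k)$, so they have at most $2d+d_0<2M$ unknowns in total. Types 3 and 4 have at most $2D\le K(2d+d_0)<2KM$ unknowns when $K\ge2$, and they do not occur when $d_0=0$. Hence all $\mathcal Z_c$ are almost surely empty.

For (c), fix a set of $C-b$ APs. If their joint channel has rank below $K$ at some state, it has a left null vector with one entry equal to $1$. This is a nonsingular system with $D+2K-2$ unknowns and $2M(C-b)\ge D+2K$ equations, so almost surely it has no solution. The extreme points of $\Theta$ are indicator vectors of sets of at least $C-b$ APs. Concavity of $\lambda_{\min}$ and compactness of $\mathcal S$ give $\lambda>0$. ■

## Appendix C: Proof of Lemma 2

Let AP $c$ resolve $\mathbf s$. By the inverse function theorem, there are an open neighborhood $\mathcal N$ of $\mathbf s$ and a smooth map $\iota$, defined on an open set containing $\mathbf F^c(\mathcal N)$, such that $\iota\circ\mathbf F^c$ is the identity on $\mathcal N$.

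The compact set $\mathbf F^c(\mathcal S\setminus\mathcal N)$ does not contain $\mathbf F^c(\mathbf s)$. Choose an open neighborhood $\mathcal Y$ of $\mathbf F^c(\mathbf s)$ that avoids this set and lies in the domain of $\iota$. Then
$$\iota(\mathbf F^c(\mathbf s'))=\mathbf s'\quad\text{whenever }\mathbf s'\in\mathcal S\text{ and }\mathbf F^c(\mathbf s')\in\mathcal Y.\tag{24}$$
All such states $\mathbf s'$ are resolved. The resolved states are therefore relatively open in $\mathcal S$, and $\mathcal Z_c$ is compact.

Cover $\mathbf F^c(\mathcal Q)$ by finitely many such sets $\mathcal Y_i$, with maps $\iota_i$. Take nonnegative $\eta_i\in C_0^\infty(\mathcal Y_i)$ whose sum $\chi$ is at most $1$ everywhere and equals $1$ on $\mathbf F^c(\mathcal Q)$. Using a cutoff, we may assume that $\mathbf Y$ is smooth on $\mathbb R^D$. By (24), the function $\phi=\sum_i\eta_i\,(\mathbf Y\circ\iota_i)$ satisfies (9). ■

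## Appendix D: Proof of Lemma 4

Take the fixed point to be the origin. By separating real and imaginary parts, we may assume that the $u_c$ are real. Write $g^c=(g_1^c,g_2^c)\in\mathbb R^2$, and regard $X_c=\nabla g_1^c\times\nabla g_2^c$ as a first-order differential operator.

Almost surely, $X_c\ne0$ near the origin. In local coordinates that include $g_1^c$ and $g_2^c$, the operator $X_c$ differentiates along the third coordinate. Hence
$$X_cu_c=0\quad\text{for all }c,\qquad\sum_cu_c=0,\tag{25}$$
in the sense of distributions. We first show that finitely many derivatives of (25) force $\nabla u_c(0)=0$ for formal solutions, and then transfer this conclusion to distributions.

The *$j$-jet* of a function consists of its derivatives of order at most $j$. A subscript $[j]$ denotes the homogeneous Taylor term of degree $j$ at the origin. Let $\partial_c$ be differentiation along the constant vector $X_c(0)$.

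*Step 1: Generic conditions.* For a real Clarke field $a$ and a real polynomial $q$, the variance of $q(\nabla)a(0)$ is proportional to the integral of $|q(\mathrm i\boldsymbol\xi)|^2$ over the sphere. Thus
$$q(\nabla)a(0)=0\text{ a.s.}\iff\|\mathbf x\|^2+k_0^2\text{ divides }q(\mathbf x).\tag{26}$$
In particular, the $2$-jet has a density on the subspace $\Delta a(0)=-k_0^2a(0)$. It follows that, almost surely:

(G1) Any three of the vectors $X_c(0)$ are linearly independent.

(G2) For $c\ne l$, the vectors $X_c(0)$, $X_l(0)$, and $[X_c,X_l](0)$ are linearly independent.

Each condition is the nonvanishing of a polynomial in the jets, so one example suffices. For (G1) this is clear. For (G2), take $g^c=(x,y)$ and $g^l=(z,y-xz)$. These give $X_c=(0,0,1)$, $X_l=(-1,-z,0)$, and $[X_c,X_l]=(0,-1,0)$.

*Step 2: Formal solutions have bounded dimension.* Let $\mathcal E_j$ be the space of tuples $u=(u_c)$ of polynomials of degree at most $j$ such that
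$$u_c(0)=0,\qquad\sum_cu_c=0,\qquad X_cu_c=\mathcal O(\|\mathbf p\|^j).$$
It depends only on the $j$-jets of the fields. We claim that $\dim\mathcal E_j\le n_0$ for all $j$, where $n_0$ depends only on the $2$-jets.

Suppose that $u\in\mathcal E_j$ and that all $u_c$ are $\mathcal O(\|\mathbf p\|^i)$, where $2C\le i<j$. Put $z_c=u_{c,[i]}$. Then $\partial_cz_c=0$ and $\sum_cz_c=0$, so
$$\Big(\prod_{n\ne c}\partial_n\Big)z_c=0.\tag{27}$$

Fix $c\ne l$. Let $Q=\prod_{n\ne c,l}X_n^2$, in any order, and let $\Xi=X_cX_lQ$, which has order $r=2C-2$. We examine the terms of degree $i-r+1$ in the identity $\sum_n\Xi u_n=0$. An operator of order $r-1$ applied to $X_nu_n$ contributes nothing in this degree. Neither does an operator of order $r-2$ applied to $u_n$.

For $n\ne c,l$ and any differential operator $A$, we have
$$X_n^2A=AX_n^2+2[X_n,A]X_n+[X_n,[X_n,A]].$$
Moving $X_n^2$ to the right in this way shows that $\Xi u_n$ contributes nothing. For the remaining two indices, write
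$$\Xi=X_lQX_c+[X_c,X_l]Q+X_l[X_c,Q],\qquad\Xi=X_cQX_l+X_c[X_l,Q].$$
The principal part of $X_l[X_c,Q]$ at the origin is divisible by $\prod_{n\ne c}\partial_n$, since each term of the commutator keeps at least one factor of every squared field. It therefore annihilates $z_c$, by (27). Likewise, the principal part of $X_c[X_l,Q]$ annihilates $z_l$.

The only remaining term comes from $[X_c,X_l]Qu_c$. With $Q_{cl}=\prod_{n\ne c,l}\partial_n^2$, we conclude that the derivative of $Q_{cl}z_c$ along $[X_c,X_l](0)$ vanishes. Its derivatives along $X_c(0)$ and $X_l(0)$ vanish too, by $\partial_cz_c=0$ and (27). By (G2), $Q_{cl}z_c$ is constant. Being homogeneous of positive degree, it is zero.

Thus $z_c$ is annihilated by $\partial_c$ and by every $Q_{cl}$ with $l\ne c$. A common complex zero of the symbols of these operators is orthogonal to $X_c(0)$ and to at least two other vectors $X_n(0)$. By (G1), it is the origin. By the Nullstellensatz, the symbols generate all forms of degree at least some $i_0\ge2C$. Hence $z_c=0$ if $i\ge i_0$.

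It follows that an element of $\mathcal E_j$ with no terms of degree below $i_0$ is homogeneous of degree $j$. Each of its components is annihilated by $\partial_c$, so it is a form in two variables, and it satisfies (27). Each factor in (27) has a one-dimensional kernel on such forms of a given degree. These elements therefore span at most $C(C-1)$ dimensions, which proves the claim.

*Step 3: Formal solutions of high order have zero gradient.* Let $j>C$ and $u\in\mathcal E_j$, and let $u'\in\mathcal E_{j-1}$ be its truncation. Since $\nabla u_c(0)$ is orthogonal to $X_c(0)$, there is a unique $\boldsymbol\eta_c\in\mathbb R^2$, linear in $u'$, such that $w_c=u_c-\boldsymbol\eta_c\cdot g^c$ has zero gradient at the origin.

Let $\tilde X_c$ be the vector field formed from the Taylor polynomial of $g^c$ of degree $j-1$. We have $X_cw_c=X_cu_c=\mathcal O(\|\mathbf p\|^j)$ and $X_c-\tilde X_c=\mathcal O(\|\mathbf p\|^{j-1})$. Since $\nabla w_c(0)=0$, this gives $\tilde X_cw_c=\mathcal O(\|\mathbf p\|^j)$. The terms of degree $j-1$ show that
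$$\partial_c\big(u_{c,[j]}-\boldsymbol\eta_c\cdot g_{[j]}^c\big)$$
is a linear function of $u'$, with coefficients determined by the $(j-1)$-jets.

Apply $\prod_{n\ne c}\partial_n$ and sum over $c$. Writing $\Pi=\prod_n\partial_n$ and using $\sum_cu_{c,[j]}=0$, we obtain
$$\sum_c\boldsymbol\eta_c\cdot\Pi g_{[j]}^c\in\mathcal T,\tag{28}$$
where $\mathcal T$ is a subspace of dimension at most $n_0$ determined by the $(j-1)$-jets.

Condition on the $(j-1)$-jets of all the fields. The $2C$ polynomials $\Pi g_{1,[j]}^c$ and $\Pi g_{2,[j]}^c$ are then independent Gaussian vectors. For one component $a$, their linear functionals are $q(\nabla)\Pi a(0)$, with $q$ homogeneous of degree $j-C$.

If such a functional has zero conditional variance, it is a combination of lower-order derivatives. By (26), $\|\mathbf x\|^2$ then divides the product of $q$ and the symbol of $\Pi$. That symbol is a product of nonzero linear forms, and $\|\mathbf x\|^2$ is irreducible, so $\|\mathbf x\|^2$ divides $q$. Each conditional covariance therefore has rank at least
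$$\binom{j-C+2}{2}-\binom{j-C}{2}=2(j-C)+1.$$

A Gaussian vector almost surely avoids a given subspace whose dimension is less than its covariance rank. Once $2(j-C)+1\ge n_0+2C$, the $2C$ polynomials are thus almost surely linearly independent modulo $\mathcal T$. Then (28) forces all $\boldsymbol\eta_c=0$. So, almost surely, there is $j$ such that every $u\in\mathcal E_j$ has $\nabla u_c(0)=0$ for all $c$.

*Step 4: Transfer to distributions.* Differentiate the equations $X_cu_c=0$ up to $j-1$ times, and the equation $\sum_cu_c=0$ between $1$ and $j$ times. This gives a linear system for the derivatives of $u$ of orders $1$ to $j$. Its matrix $\mathbf A(\mathbf p)$ is a polynomial function of the $j$-jets of the fields at $\mathbf p$, and $\ker\mathbf A(0)=\mathcal E_j$. Let $\mathbf A'$ be $\mathbf A$ with additional rows that select the first derivatives of the $u_c$.

By stationarity and continuity, the jets at all points lie in one fixed linear space, on which the jet at the origin has a density. Almost surely, for every $j$, both matrices therefore have their largest possible ranks at the origin. For the $j$ found in Step 3, these two ranks are equal. Hence they are constant and equal near the origin.

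By Cramer's rule, each additional row is a combination of the rows of $\mathbf A(\mathbf p)$ with smooth coefficients near the origin. This is an identity between differential operators, so it applies to distributions. Every solution of (25) on a sufficiently small ball therefore has $\nabla u_c=0$, and each $u_c$ is constant almost everywhere. ■
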